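\documentclass[11pt,letterpaper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\reach}{\mathrm{Reach}^{\flat}}
\newcommand{\Co}{\mathrm{Co}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

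\title{A Sharp, Dimension-Free Converse to Lagrangian Approximation\\ for Linear Gaussian Systems with Convex Target Tubes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lagrangian methods underapproximate the stochastic reach set of a target tube by replacing the random disturbance at each time with an adversary confined to a bounded set. We determine how much this replacement loses for linear systems with independent Gaussian disturbances, closed convex target tubes, compact convex input sets, and probability levels $\alpha\in(1/2,1)$. The loss is the factor by which the disturbance amplitude must be reduced before each state of the closed-loop stochastic reach set is certified by some choice of disturbance sets. Over a horizon $N$, its worst case among all such systems, of all dimensions, is
\[
 \sqrt N\;\frac{\Phi^{-1}(\alpha^{1/N})+\theta}{\Phi^{-1}(\alpha)},\qquad 0\le\theta<\tfrac53,
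\]
where $\Phi$ is the normal distribution function and $\theta\to0$, uniformly in $N$, as $\alpha\to1$. A scalar random walk already forces the value with $\theta=0$. The disturbance sets depend on the system and the initial state, and we prove their existence without giving an efficient algorithm. Any subexponential collection of sets fixed in advance loses a factor of order at least $\sqrt{Nd}$ at fixed $\alpha$, where $d$ is the disturbance dimension. For symmetric time-invariant problems whose safe set can be steered into half its size in $\tau$ steps, the loss at fixed $\alpha$ is $O(\sqrt{\tau\log 2\tau})$ for every horizon and dimension. The main tool is a causal coupling, with the optimal constant, between white noise and arbitrarily dependent quantized Gaussian vectors.
\end{abstract}

\section{Introduction}

Stochastic reachability asks for the initial states from which feedback can keep a system inside a sequence of sets, called a target tube, with probability at least $\alpha$. It includes the reach-avoid and viability problems used to verify safety-critical systems. Dynamic programming characterizes the resulting \emph{stochastic reach set} \cite{abate,summers}, but its implementation on a grid is limited to low dimensions. For linear systems with convex constraints and log-concave disturbances the set is convex, and open-loop controllers give scalable underapproximations \cite{vinod}.

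Gleason, Vinod, and Oishi \cite{gleason17,gleason18} proposed a grid-free method that retains feedback. One selects a bounded set $\cE$ of probability $\alpha^{1/N}$, where $N$ is the horizon, and lets an adversary choose each disturbance from $\cE$. The states that remain safe are computed by the set recursion of Bertsekas and Rhodes \cite{bertsekas}, and they lie in the stochastic reach set. Similar replacements are common in robust optimization \cite{margellos,bertsimas}. It was observed in \cite{gleason18} that the approximation is conservative and that it improves when several sets $\cE$ are tried. The overapproximation given there uses a cooperative disturbance. It contains the noise-free reach set whenever its disturbance set contains the origin, so it then gives no measure of what the noise removes.

This leaves a basic question. If a state is safe with high probability, must some choice of disturbance sets nearly certify it? There are reasons for doubt. The disturbance sequences on which an optimal nonlinear controller succeeds need not form a convex set or a product of sets. Moreover, every set of probability $1/2$ in $\R^d$ contains disturbances of about $\sqrt d$ standard deviations, and the adversary may use these at every step.

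In this paper we answer the question for linear systems with Gaussian disturbances, convex constraints, and $\alpha>1/2$. We measure conservatism as a factor in the disturbance amplitude and determine its worst case up to an additive constant in a Gaussian quantile (Theorem~\ref{thm:main}). The bound involves neither the dimensions nor the number of facets of the constraints. It is asymptotically exact both for long horizons and for high probability levels. In these limits no system is worse than an uncontrolled scalar random walk. We treat both time-varying disturbance sets and the single set used in \cite{gleason18}. We also show that a dimension-free bound requires sets fitted to the problem (Proposition~\ref{prop:library}), and that for symmetric time-invariant problems a contraction time can replace the horizon (Theorem~\ref{thm:horizon}).

The proof simulates white noise online from a disturbance sequence with arbitrary dependence across time (Theorem~\ref{thm:coupling}). The closest earlier result is van Handel's convex-order form of Talagrand's subgaussian comparison theorem \cite{vanhandel}, which builds on Liu \cite{liu} and enters the solution of Talagrand's convexity problem \cite{hua}. It yields such a coupling with an unspecified constant and with access to the future. A controller needs the coupling to be causal, in the sense of \cite{backhoff}, and the sharp bound needs the optimal constant. Our passage from couplings to sets is a minimax argument in the spirit of \cite{dadush}. We also use the concavity of a Gaussian functional in the covariance matrix. Chen, Ho, and Issa \cite[Prop.~5.5]{chen} proved concavity of this kind for free energies with a transitive symmetry. We derive the version needed here from the matrix-valued Pr\'ekopa theorem \cite{raufi,cordero}.

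The paper is organized as follows. Section~\ref{sec:prelim} gives the preliminaries and the problem statements, and Section~\ref{sec:converse} states the main results. Section~\ref{sec:coupling} constructs the coupling, and Section~\ref{sec:sets} uses it to construct disturbance sets. Sections~\ref{sec:multiple} and~\ref{sec:horizon} treat multiple disturbance sets and long horizons. Section~\ref{sec:examples} gives the examples that establish sharpness, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\ball$ for the closed unit ball, and $\Co$ for the convex hull. The Minkowski sum and difference are $\oplus$ and $\ominus$. A sequence $(w_0,\dots,w_{N-1})$ is identified with its concatenation $w$, and $w_{\le k}=(w_0,\dots,w_k)$. The standard Gaussian measure in any dimension is $\gamma$, and $\Phi$ is its distribution function on $\R$. The radius of the centered ball of measure $\beta$ in $\R^d$ is $r_d(\beta)$, so that $r_d(1/2)\sim\sqrt d$.

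\subsection{Gaussian and log-concave inequalities}

We will use the following known results.
\begin{itemize}
\item[(P1)] \emph{Isoperimetry} \cite{borell}. If $\cS$ is closed and $\gamma(\cS)\ge\Phi(s)$, then $\gamma(\cS\oplus b\ball)\ge\Phi(s+b)$ for $b\ge0$.

\item[(P2)] \emph{Ehrhard's inequality} \cite{ehrhard}. If $\cS,\cS'$ are convex, $\gamma(\cS)\ge\Phi(s)$, and $\gamma(\cS')\ge\Phi(s')$, then $\gamma(\lambda\cS\oplus(1-\lambda)\cS')\ge\Phi(\lambda s+(1-\lambda)s')$ for $\lambda\in[0,1]$.

\item[(P3)] \emph{Triangular transport} \cite{talagrand,bogachev}. Let $\cS$ be Borel with $\gamma(\cS)>0$, and let $G\sim\gamma$. There is a Borel map $\Psi$, whose $i$th coordinate depends only on the first $i$ coordinates of its argument, such that $\Psi(G)$ has law $\gamma(\cdot\mid\cS)$ and $\E|\Psi(G)-G|^2\le2\log(1/\gamma(\cS))$.

\item[(P4)] \emph{Matrix-valued Pr\'ekopa theorem} \cite{raufi}, \cite[Thm.~1]{cordero}. A $C^2$ map $g$ from $\R^a$ to the positive definite $\ell\times\ell$ matrices is \emph{N-log-concave} if, for all $y_1,\dots,y_a\in\R^\ell$,
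\begin{equation}\label{eq:nakano}
 \sum_{j,k}y_k^\top(\partial_j\partial_kg)\,y_j-\Big(\sum_j(\partial_jg)y_j\Big)^{\!\top}g^{-1}\Big(\sum_j(\partial_jg)y_j\Big)\le0 .
\end{equation}
If $g(c,\zeta)$ is N-log-concave in $(c,\zeta)$ and integrable in $\zeta$ for every $c$, then $\int g(c,\zeta)\,d\zeta$ is N-log-concave in $c$. We apply this only when the derivatives in $c$ are dominated by an integrable function of $\zeta$.

\item[(P5)] \emph{Gaussian tails}. If $z\ge0$, $J\ge1$, and $t=z+\sqrt{2\log J}$, then $1-\Phi(t)\le(1-\Phi(z))/J$, as a comparison of densities shows. Hence $\Phi(t)^J\ge\Phi(z)$.
\end{itemize}

\subsection{System description}

We study the linear time-varying system
\begin{equation}\label{eq:sys}
 x_{k+1}=A_kx_k+B_ku_k+\sigma D_kw_k,\qquad k=0,\dots,N-1,
\end{equation}
with state $x_k\in\R^n$, input $u_k\in\cU\subseteq\R^m$, and disturbance $w_k\in\R^d$. The number $\sigma>0$ is the \emph{disturbance amplitude}. The matrices are arbitrary. The target tube is $\cT_0,\dots,\cT_N\subseteq\R^n$.

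\begin{assumption}\label{as:main}
The sets $\cT_k$ are closed and convex, and $\cU$ is nonempty, compact, and convex. When they are random, the $w_k$ are independent standard Gaussian vectors. The probability level satisfies $\alpha\in(1/2,1)$.
\end{assumption}

Throughout, $z=\Phi^{-1}(\alpha)>0$. A \emph{strategy} is a map $w\mapsto u(w)\in\cU^N$ in which $u_k$ depends only on $w_{\le k-1}$. For a given initial state $x$ and amplitude $\sigma$, let
\begin{equation}\label{eq:K}
 \cK=\{(w,u)\in\R^{dN}\times\cU^N:\ x_k\in\cT_k\text{ for }k=0,\dots,N\},
\end{equation}
where $x_k$ solves \eqref{eq:sys} with $x_0=x$. Under Assumption~\ref{as:main}, $\cK$ is closed and convex.

\subsection{Stochastic reachability of a target tube}

The maximal probability of remaining in the tube is $V_0$, where
\begin{equation}\label{eq:dp}
 V_N=\mathbf 1_{\cT_N},\qquad V_k(x)=\mathbf 1_{\cT_k}(x)\max_{u\in\cU}\E\,V_{k+1}(A_kx+B_ku+\sigma D_kw_k).
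\end{equation}
The functions $V_k$ are upper semicontinuous, and the maxima are attained by Borel feedback laws \cite[Prop.~7]{vinod}. The stochastic reach set is $\cL_\sigma(\alpha)=\{x:V_0(x)\ge\alpha\}$.

\subsection{Disturbance minimal reachability of a target tube}

Given nonempty sets $\cE=(\cE_0,\dots,\cE_{N-1})$ in $\R^d$, the \emph{disturbance minimal reach set} of \cite{gleason18} is $\reach_\sigma(\cE)=\cR_0$, where
\begin{equation}\label{eq:rec}
 \cR_N=\cT_N,\qquad \cR_k=\{x\in\cT_k:\exists u\in\cU,\ A_kx+B_ku\in\cR_{k+1}\ominus\sigma D_k\cE_k\}.
\end{equation}
Equivalently, $x\in\reach_\sigma(\cE)$ if some strategy satisfies $(w,u(w))\in\cK$ for all $w\in\prod_k\cE_k$. The sets $\cR_k$ are convex, so they do not change when each $\cE_k$ is replaced by its convex hull. A single set in place of $\cE$ denotes a constant sequence.

We call $\cE$ \emph{admissible} if its sets are compact and convex and $\prod_k\gamma(\cE_k)\ge\alpha$. Backward induction gives $V_k\ge\prod_{j\ge k}\gamma(\cE_j)$ on $\cR_k$, which is the underapproximation theorem of \cite{gleason17,gleason18}. Thus
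\begin{equation}\label{eq:under}
 \cA^1_\sigma(\alpha)\subseteq\cA_\sigma(\alpha)\subseteq\cL_\sigma(\alpha),
\end{equation}
where $\cA_\sigma(\alpha)$ is the union of $\reach_\sigma(\cE)$ over all admissible sequences, and $\cA^1_\sigma(\alpha)$ is the union over the constant ones.

\subsection{Problem statements}

Let $\kappa_N(\alpha)$ be the infimum of the numbers $\kappa>0$ such that
\begin{equation}\label{eq:loss}
 \cL_\sigma(\alpha)\subseteq\cA_{\sigma/\kappa}(\alpha)
\end{equation}
for every system and tube of horizon $N$ that satisfy Assumption~\ref{as:main}, whatever the values of $n$, $m$, $d$, and $\sigma$. Define $\kappa^1_N(\alpha)$ in the same way with $\cA^1$ in place of $\cA$.

\begin{problem}\label{pr:loss}
Determine the worst-case losses $\kappa_N(\alpha)$ and $\kappa_N^1(\alpha)$.
\end{problem}
\begin{problem}\label{pr:multi}
Quantify how the disturbance sets must depend on the initial state and on the system.
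\end{problem}
\begin{problem}\label{pr:horizon}
Give conditions under which the loss is bounded independently of the horizon.
\end{problem}

\section{Converse theorems for Lagrangian approximations}\label{sec:converse}

\subsection{The worst-case loss}

Our answer to Problem~\ref{pr:loss} involves the quantity
\begin{equation}\label{eq:theta}
 \theta(\alpha)=\inf_{1-\alpha\le\eta<1}\Big\{z-\Phi^{-1}(1-\eta)+\sqrt{2\log(1/\alpha)/\eta}\Big\}.
\end{equation}
The choice $\eta=1-\alpha$ gives $\theta(\alpha)\le\sqrt{4\log2}<5/3$. With $\eta=J(1-\alpha)$ and $J$ fixed, the expression in braces tends to $\sqrt{2/J}$ as $\alpha\to1$. Hence $\theta(\alpha)\to0$ as $\alpha\to1$.

\begin{theorem}\label{thm:main}
For every $N\ge1$ and $\alpha\in(1/2,1)$,
\begin{align}
 \frac{\sqrt N\,\Phi^{-1}(\alpha^{1/N})}{z}&\le\kappa_N(\alpha)\le\frac{\sqrt N\,\big(\Phi^{-1}(\alpha^{1/N})+\theta(\alpha)\big)}{z},\label{eq:main1}\\
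 \frac{\sqrt N\,\Phi^{-1}(\alpha^{1/N^2})}{z}&\le\kappa^1_N(\alpha)\le\frac{\sqrt N\,\big(\Phi^{-1}(\alpha^{1/N^2})+2\big)}{z}.\label{eq:main2}
\end{align}
\end{theorem}

At fixed $\alpha$, this gives $\kappa_N\sim\sqrt{2N\log N}/z$ and $\kappa^1_N\sim2\sqrt{N\log N}/z$ as $N\to\infty$. At fixed $N$, both losses tend to $\sqrt N$ as $\alpha\to1$. The upper bounds follow from the next theorem.

\begin{theorem}\label{thm:converse}
Under Assumption~\ref{as:main}, let $x\in\cL_\sigma(\alpha)$, $t\ge z$, and $\theta>\theta(\alpha)$. Then there are compact convex sets $\cE_0,\dots,\cE_{N-1}$, depending on $x$, such that $\gamma(\cE_k)\ge\Phi(t)$ for every $k$ and
\[
 x\in\reach_{\sigma/\kappa}(\cE),\qquad \kappa=\sqrt N\,(t+\theta)/z .
\]
\end{theorem}

Theorem~\ref{thm:converse} and the upper bounds are proved in Section~\ref{sec:sets}. The lower bounds are proved in Section~\ref{sub:walks}.

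\subsection{Overapproximation with an adversarial ball}

We first show that stochastic safety implies robustness to all disturbance sequences of small total energy.

\begin{lemma}\label{lem:energy}
Under Assumption~\ref{as:main}, the sets $\cC_k=\{(x,s)\in\R^n\times\R:\Phi(s)\le V_k(x)\}$ are closed and convex. If $x\in\cL_\sigma(\alpha)$, there is a strategy $u^{\rm e}$ such that $(r,u^{\rm e}(r))\in\cK$ for every $r\in\R^{dN}$ with $|r|\le z$.
\end{lemma}

\begin{proof}
The sets are closed because $V_k$ is upper semicontinuous, and $\cC_N=\cT_N\times\R$ is convex. Suppose that $\cC_{k+1}$ is convex. For $y\in\R^n$, the set
\[
 \cS_k(y)=\{(w,s)\in\R^{d+1}:(y+\sigma D_kw,s)\in\cC_{k+1}\}
\]
is closed and convex. Integration over $s$ gives $\gamma(\cS_k(y))=\E V_{k+1}(y+\sigma D_kw_k)$. Thus $(x,s)\in\cC_k$ if and only if $x\in\cT_k$ and
\begin{equation}\label{eq:section}
 \gamma\big(\cS_k(A_kx+B_ku)\big)\ge\Phi(s)\quad\text{for some }u\in\cU.
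\end{equation}
Since $\cS_k(\lambda y+(1-\lambda)y')\supseteq\lambda\cS_k(y)\oplus(1-\lambda)\cS_k(y')$, (P2) shows that $\cC_k$ is convex.

A closed convex set of measure at least $\Phi(s)$, with $s\ge0$, contains $s\ball$. Otherwise strict separation would place it in a halfspace of smaller measure. Now start from $(x_0,s_0)=(x,z)\in\cC_0$. Given $(x_k,s_k)\in\cC_k$ with $s_k\ge0$, choose $u_k$ as in \eqref{eq:section}. If the disturbance satisfies $|r_k|\le s_k$, put $s_{k+1}=(s_k^2-|r_k|^2)^{1/2}$. Then $(r_k,s_{k+1})\in s_k\ball$, so $(x_{k+1},s_{k+1})\in\cC_{k+1}$. When $|r|\le z$, the condition $|r_k|\le s_k$ holds at every step, and the state remains in the tube.
\end{proof}

\begin{corollary}\label{cor:ball}
Under Assumption~\ref{as:main},
\[
 \reach_\sigma\big(r_d(\alpha^{1/N})\ball\big)\subseteq\cL_\sigma(\alpha)\subseteq\reach_\sigma\big(zN^{-1/2}\ball\big).
\]
\end{corollary}

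The inner set corresponds to the ellipsoid used in \cite{gleason18}. Its loss is therefore at most $\sqrt N\,r_d(\alpha^{1/N})/z$, which grows like $\sqrt d$. The next two sections remove this dependence on $d$.

\section{Causal coupling with white noise}\label{sec:coupling}

Call a random vector $X$ with finitely many values \emph{Gaussian dominated} if it can be coupled with a standard Gaussian vector $H$ so that $\E[H\mid X]=X$. A coupling of two sequences $X$ and $G$ is \emph{causal} if, for every $k$, the conditional law of $G_{\le k}$ given $X$ depends only on $X_{\le k}$.

\begin{theorem}\label{thm:coupling}
Let $X_0,\dots,X_{N-1}$ be Gaussian dominated vectors in $\R^d$, each with finitely many values, and with an arbitrary joint law. There is a causal coupling of $X$ with independent standard Gaussian vectors $G_0,\dots,G_{N-1}$ such that
\[
 \E[G_k\mid X]=X_k/\sqrt N,\qquad k=0,\dots,N-1.
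\]
\end{theorem}

\begin{remark}
The constant is optimal. Let $d=1$ and let all $X_k$ be equal, with variance close to one. If $\E[G_k\mid X]=aX_k$, then $N=\Var\sum_kG_k\ge a^2N^2\Var X_0$.
\end{remark}

The difficulty is that $G_k$ must be correlated with $X_k$ and yet independent of its predecessors, which have already revealed information about $X_k$. We control this loss of information with Fernique's functional; see \cite{vanhandel} for its history.

\subsection{Fernique's functional}

Let $\nu$ be a probability on $\Omega=\{0,\dots,\ell\}$, and let $p$ map $\Omega$ into a Euclidean space. Define
\[
 W(p,\nu)=\max\E\langle p(\omega),H\rangle,
\]
where the maximum is over couplings of $\omega\sim\nu$ and $H\sim\gamma$. This quantity is nonnegative and bounded in $\nu$, and it depends only on the law of $p(\omega)$. Let $\Sigma$ be the Gram matrix of the vectors $p(i)-p(0)$, $i=1,\dots,\ell$. Kantorovich duality \cite[Thm.~5.10]{villani} gives
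\begin{equation}\label{eq:dual}
 W(p,\nu)=\inf_{c\in\R^\ell}\Big\{F(c,\Sigma)-\sum_{i=1}^\ell\nu(i)c_i\Big\},\qquad F(c,\Sigma)=\E\max(0,c_1+Z_1,\dots,c_\ell+Z_\ell),
\end{equation}
where $Z\sim\mathcal N(0,\Sigma)$. We therefore also write $W(\Sigma,\nu)$. Taking $Z=\Sigma^{1/2}H$ shows that $W$ is continuous in $\Sigma\succeq0$, uniformly in $\nu$.

Suppose that $\Sigma\succ0$ and that all $\nu(i)$ are positive. Then $F$ is smooth, being the convolution of a Lipschitz convex function with a Gaussian density. That function is not affine on any line and the density is positive, so $\Gamma=\nabla_c^2F\succ0$. The objective in \eqref{eq:dual} is coercive because $F\ge\max(0,c_1,\dots,c_\ell)$. By the implicit function theorem, its minimizer is smooth in $(\Sigma,\nu)$.

For a symmetric matrix $\Delta$ and a function $f$ of $c$, write $f_\Delta=\sum_{i,j}\Delta_{ij}\partial_i\partial_jf$. The heat equation states that the derivative of $F$ in the direction $\Delta$ of $\Sigma$ is $\frac12F_\Delta$. We differentiate \eqref{eq:dual}, using $\nu(1),\dots,\nu(\ell)$ as coordinates and evaluating at the minimizer, to obtain
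\begin{gather}
 \nabla_\Sigma W=\tfrac12\Gamma,\qquad\nabla^2_\nu W=-\Gamma^{-1},\qquad\tr(\Gamma\Sigma)=W,\label{eq:derivs}\\
 \frac{d^2}{ds^2}W(\Sigma+s\Delta,\nu)\Big|_{s=0}=\tfrac14\big(F_{\Delta\Delta}-\nabla F_\Delta^\top\,\Gamma^{-1}\nabla F_\Delta\big).\label{eq:second}
\end{gather}
The last identity in \eqref{eq:derivs} follows from the first and from $W(s\Sigma,\nu)=\sqrt s\,W(\Sigma,\nu)$. For the regular simplex, identities of this form appear in \cite{milman}.

\begin{lemma}\label{lem:concave}
If all $\nu(i)$ are positive, then $W(\cdot,\nu)$ is concave on the positive semidefinite matrices.
\end{lemma}

\begin{proof}
By continuity it suffices to show that \eqref{eq:second} is nonpositive for $\Sigma\succ0$. If $g=\nabla^2f$ is a Hessian, the left side of \eqref{eq:nakano} equals
\begin{equation}\label{eq:hess}
 f_{\Delta\Delta}-\nabla f_\Delta^\top(\nabla^2f)^{-1}\nabla f_\Delta,
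\end{equation}
where $\Delta$ is the symmetric part of the matrix with columns $y_j$. We must therefore show that $\nabla_c^2F$ is N-log-concave.

Consider first $\Lambda(c)=\log(1+\sum_ie^{c_i})$. Its derivatives at $c$ are the cumulants of a vector $\xi$ that takes the values $0,e_1,\dots,e_\ell$ with probabilities proportional to $1,e^{c_1},\dots,e^{c_\ell}$. Put $Y=\xi-\E\xi$, $Q=Y^\top\Delta Y$, and $g=\nabla^2\Lambda=\E YY^\top\succ0$. Then
\[
 \nabla\Lambda_\Delta=\E[QY],\qquad\Lambda_{\Delta\Delta}=\Var Q-2\tr(\Delta g\Delta g).
\]
The values of $\xi$ are affinely independent, so $Q$ coincides with an affine function of $Y$. Consequently $\E[QY]^\top g^{-1}\E[QY]=\Var Q$. For $f=\Lambda$, expression \eqref{eq:hess} thus equals $-2\tr\big((g^{1/2}\Delta g^{1/2})^2\big)\le0$.

N-log-concavity is preserved by a linear substitution of variables, which merely recombines the $y_j$. It is also preserved by multiplication with $e^{-\psi}$, for a smooth convex scalar function $\psi$. Indeed, the left side of \eqref{eq:nakano} is $\sum_{j,k}y_k^\top g\,\partial_k(g^{-1}\partial_jg)y_j$. Apart from the factor $e^{-\psi}$, the multiplication adds to it the term $-\sum_{j,k}(\partial_j\partial_k\psi)\,y_k^\top gy_j\le0$.

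Let $\Lambda^\beta(c)=\Lambda(\beta c)/\beta$ for $\beta>0$, and let $\varphi_\Sigma$ be the density of $Z$. It follows that $\nabla^2\Lambda^\beta(c+\zeta)\,\varphi_\Sigma(\zeta)$ is N-log-concave in $(c,\zeta)$. By (P4), so is the Hessian of $F^\beta(c)=\E\Lambda^\beta(c+Z)$. As $\beta\to\infty$, $\Lambda^\beta$ converges uniformly to $\max(0,c_1,\dots,c_\ell)$. All derivatives of $F^\beta$ therefore converge to those of $F$. Since $\Gamma\succ0$, the sign of \eqref{eq:hess} passes to the limit.
\end{proof}

\subsection{Effect of a noisy observation}

The next lemma bounds the decrease of $W$ when one Gaussian vector is revealed. Its proof follows the interpolation method of Bakry and Ledoux \cite{bakry}.

\begin{lemma}\label{lem:noise}
Let $\omega\sim\nu$ and $H\sim\gamma$ be coupled arbitrarily, and let $H'\sim\gamma$ be independent of $(\omega,H)$. For $\rho\in[0,1]$, put $G=\rho H+\sqrt{1-\rho^2}H'$, and let $\nu^G$ be the conditional law of $\omega$ given $G$. Then, for every $p$,
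\[
 \E\,W(p,\nu^G)\ge\sqrt{1-\rho^2}\;W(p,\nu).
\]
\end{lemma}

\begin{proof}
We discard the points of zero probability. We may assume that $\ell\ge1$, that $0<\rho<1$, and, by continuity, that $\Sigma\succ0$. Join $0$ to $H$ by an independent Brownian bridge to obtain a Brownian motion $(Y_s)_{0\le s\le1}$ with $Y_1=H$. Then $(\omega,Y_{\rho^2}/\rho)$ has the law of $(\omega,G)$.

Let $f_i(y)=\Prob(\omega=i\mid H=y)$ and $\xi_s=(Y_1-Y_s)/\sqrt{1-s}$. The conditional law of $\omega$ given the path up to time $s<1$ is
\[
 \nu_s(i)=\int f_i(Y_s+\sqrt{1-s}\,\xi)\,\gamma(d\xi).
\]
This is positive and smooth in $(s,Y_s)$. Its coordinates satisfy $d\nu_s=(1-s)^{-1/2}b\,dY_s$, where the $i$th row of the matrix $b$ is $\E[\mathbf 1_{\{\omega=i\}}\xi_s^\top\mid Y_s]$, $i=1,\dots,\ell$. By It\^o's formula and \eqref{eq:derivs}, the process $W_s=W(\Sigma,\nu_s)$ has drift
\[
 -\frac{S}{2(1-s)},\qquad S=\tr(b^\top\Gamma^{-1}b).
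\]

We claim that $S\le W_s$. Let $h=\Gamma^{-1}b$, and regard its rows as a map on $\Omega$ with $h(0)=0$. Given $Y_s$, the pair $(\omega,\xi_s)$ is a coupling of $\nu_s$ and $\gamma$. The definition of $W$, Lemma~\ref{lem:concave}, and \eqref{eq:derivs} give, in turn,
\[
 S=\E[\langle h(\omega),\xi_s\rangle\mid Y_s]\le W(hh^\top,\nu_s)\le W_s+\tfrac12\tr\big(\Gamma(hh^\top-\Sigma)\big)=\tfrac12W_s+\tfrac12S .
\]
This proves the claim. Hence $W_s/\sqrt{1-s}$ has nonnegative drift. It is bounded on $[0,\rho^2]$, so it is a submartingale there. Comparing its expectations at the two endpoints completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:coupling}}

Let $\Omega$ be the set of values that $X$ takes with positive probability, and let $\nu$ be its law. Call a map $p=(p_0,\dots,p_{N-1}):\Omega\to\R^{dN}$ \emph{adapted} if $p_k(X)$ depends only on $X_{\le k}$. Every causal coupling of $X$ with $G\sim\gamma$ defines an adapted map $\E[G\mid X=\cdot\,]$. Let $\mathcal M$ be the set of these maps.

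The set $\mathcal M$ is convex and compact. To see this, describe a coupling by the densities $f_\omega$, with respect to $\gamma$, of the laws of $G$ given $X=\omega$. They satisfy $0\le f_\omega\le1/\nu(\omega)$. The marginal and causality conditions are linear and weakly closed in $L^2(\gamma)$. The densities thus form a weakly compact convex set, on which the conditional means are linear and weakly continuous.

By separation in the space of adapted maps, it suffices to find, for each adapted $p$, a causal coupling with
\begin{equation}\label{eq:goal}
 \sum_k\E\langle p_k(X),G_k\rangle\ge N^{-1/2}\sum_k\E\langle p_k(X),X_k\rangle .
\end{equation}
Draw the Gaussian vector $H$ that dominates $X_k$ conditionally independently of $X$, given $X_k$. Then $\E[H\mid X]=X_k$, so
\begin{equation}\label{eq:dom}
 \E\langle p_k(X),X_k\rangle\le W(p_k,\nu).
\end{equation}

We now construct $G$ one step at a time. Let $\nu_k$ be the conditional law of $X$ given $G_{\le k-1}$, with $\nu_0=\nu$. Since $p_k$ is a function of $X_{\le k}$, the value $W(p_k,\nu_k)$ is attained by a coupling of $\gamma$ with the law of $X_{\le k}$ under $\nu_k$. It can be chosen measurably in $\nu_k$ \cite[Cor.~5.22]{villani}. Draw $H_k$ from the conditional law that this coupling assigns to the observed $X_{\le k}$, and set
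\[
 G_k=\rho_kH_k+\sqrt{1-\rho_k^2}\,H_k',\qquad\rho_k^2=\frac1{N-k},
\]
where $H_k'$ is a new independent standard Gaussian vector. This step uses only $X_{\le k}$ and $G_{\le k-1}$, so the coupling is causal. Given $G_{\le k-1}$, the vector $G_k$ is standard Gaussian, so $G\sim\gamma$.

Apply Lemma~\ref{lem:noise} conditionally at each of the steps $0,\dots,k-1$. Since $\prod_{j<k}(1-\rho_j^2)=(N-k)/N$, we obtain
\[
 \E\langle p_k(X),G_k\rangle=\rho_k\,\E W(p_k,\nu_k)\ge\rho_k\sqrt{\frac{N-k}{N}}\;W(p_k,\nu)=\frac{W(p_k,\nu)}{\sqrt N}.
\]
Together with \eqref{eq:dom}, this proves \eqref{eq:goal}. \qed

\section{Construction of the disturbance sets}\label{sec:sets}

\subsection{Proof of Theorem~\ref{thm:converse}}

We first quantize the disturbance and transfer the optimal stochastic controller to sequences with arbitrary dependence across time. Duality then separates the resulting error into one term for each time, and sublevel sets of these terms give the disturbance sets. The controller of Lemma~\ref{lem:energy} absorbs the remaining error.

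Put $R=2\log(1/\alpha)$. By \eqref{eq:theta}, we can choose $\eta\in[1-\alpha,1)$ and $\varepsilon\in(0,\eta)$ such that
\begin{equation}\label{eq:choice}
 z-s+\varepsilon+e\le\theta,\qquad\text{where }s=\Phi^{-1}(1-\eta)\le z,\quad e=\sqrt{\frac{R+\varepsilon}{\eta-\varepsilon}} .
\end{equation}

\emph{Step 1: quantization.} Partition $\R^d$ into finitely many small cubes that fill a large cube, together with the complement of the large cube. Map each point to the Gaussian barycenter of its cell. Let $\cQ$ be the finite range of this map and $\mu$ the image of $\gamma$. A vector with law $\mu$ is Gaussian dominated. We choose the partition so that the map moves points by at most $\varepsilon$, except on a set of measure at most $\varepsilon$.

A \emph{plan} is a map $q\mapsto(v(q),u(q))$ from $\cQ^N$ to $\cK$ in which $v_k$ depends only on $q_{\le k}$ and $u_k$ depends only on $q_{\le k-1}$. The plans form a convex set. The \emph{error} of a plan at $q$ is $|v(q)-q/\sqrt N|^2$. Let $\Pi$ be the polytope of laws on $\cQ^N$ whose $N$ marginals all equal $\mu$.

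\emph{Step 2: a plan for each joint law.} Since $x\in\cL_\sigma(\alpha)$, there is a Borel strategy $u^*$ whose success set $\cS=\{w:(w,u^*(w))\in\cK\}$ has $\gamma(\cS)\ge\alpha$. Let $\Psi$ be the map of (P3) for $\cS$, with the coordinates ordered by time. Let $X\sim\nu$, where $\nu\in\Pi$ has full support, and take $G$ from Theorem~\ref{thm:coupling}. Define
\[
 v(X)=\E[\Psi(G)\mid X],\qquad u(X)=\E[u^*(\Psi(G))\mid X].
\]
This pair lies in $\cK$, because $\Psi(G)\in\cS$ almost surely and $\cK$ is closed and convex. The $k$th block of $\Psi(G)$ depends only on $G_{\le k}$, and $u_k^*(\Psi(G))$ depends only on $G_{\le k-1}$. Causality therefore makes $(v,u)$ a plan. By Jensen's inequality,
\[
 \E\big|v(X)-X/\sqrt N\big|^2=\E\big|\E[\Psi(G)-G\mid X]\big|^2\le R .
\]
For a general $\nu\in\Pi$, apply this construction to $(1-\lambda)\nu+\lambda\mu^{\otimes N}$ with $0<\lambda<1$. The resulting plan has expected error at most $R/(1-\lambda)$ under $\nu$. Hence the infimum of the expected error over plans is at most $R$ for every $\nu\in\Pi$.

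\emph{Step 3: separation across time.} The expected error is convex and continuous in the plan and linear in $\nu$, and $\Pi$ is compact and convex. By the minimax theorem \cite{sion}, a single plan $(v,u)$ has expected error at most $R+\varepsilon$ for all $\nu\in\Pi$. Linear programming duality for the maximum over $\Pi$ gives functions $f_k:\cQ\to\R$ such that
\begin{equation}\label{eq:split}
 \big|v(q)-q/\sqrt N\big|^2\le\sum_kf_k(q_k)\quad\text{for all }q\in\cQ^N,\qquad\sum_k\E_\mu f_k\le R+\varepsilon .
\end{equation}
The first inequality implies $\sum_k\min f_k\ge0$. After adding constants that sum to zero, we may thus assume that every $f_k$ is nonnegative. Define
\[
 \cQ_k=\Big\{q_k\in\cQ:f_k(q_k)\le\frac{\E_\mu f_k}{\eta-\varepsilon}\Big\},\qquad\cE_k'=\cQ_k\oplus(\varepsilon+t-s)\ball .
\]
Markov's inequality gives $\mu(\cQ_k)\ge1-\eta+\varepsilon$. By Step 1, $\gamma(\cQ_k\oplus\varepsilon\ball)\ge1-\eta=\Phi(s)$, and then (P1) gives $\gamma(\cE'_k)\ge\Phi(t)$. By \eqref{eq:split}, $|v(q)-q/\sqrt N|\le e$ for all $q\in\prod_k\cQ_k$.

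\emph{Step 4: the robust strategy.} Given $w\in\prod_k\cE'_k$, let $q_k$ be a point of $\cQ_k$ nearest to $w_k$, with a fixed rule for ties. Put $r=w/\sqrt N-v(q)$ and $b=t-z+\theta>0$. Then $r_k$ depends only on $w_{\le k}$, and \eqref{eq:choice} gives
\[
 |r|\le\frac{|w-q|}{\sqrt N}+e\le\varepsilon+t-s+e\le b .
\]
Lemma~\ref{lem:energy} therefore applies to $zr/b$. By convexity,
\[
 \frac z{z+b}\big(v(q),u(q)\big)+\frac b{z+b}\Big(\frac{zr}b,\,u^{\rm e}\Big(\frac{zr}b\Big)\Big)\in\cK .
\]
The input component of this point is a strategy as a function of $w$. Its disturbance component is
\[
 \frac{z\,(v(q)+r)}{z+b}=\frac{z\,w}{\sqrt N\,(t+\theta)}=\frac w\kappa .
\]
The disturbance $w/\kappa$ at amplitude $\sigma$ acts as $w$ does at amplitude $\sigma/\kappa$. Hence $x\in\reach_{\sigma/\kappa}(\cE')$, and the sets $\cE_k=\Co(\cE_k')$ have the required properties. \qed

\subsection{Proof of the upper bounds in Theorem~\ref{thm:main}}

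For \eqref{eq:main1}, take $t=\Phi^{-1}(\alpha^{1/N})$ in Theorem~\ref{thm:converse} and let $\theta$ decrease to $\theta(\alpha)$.

For \eqref{eq:main2}, put $\beta=\alpha^{1/N}$ and take $\theta=5/3$ and $t=\Phi^{-1}(1-(1-\beta)/N)$. The single set $\bigcap_k\cE_k$ then has measure at least $\beta$, and using it at every time can only enlarge the reach set. It remains to check that $t\le t'+1/3$, where $t'=\Phi^{-1}(\beta^{1/N})>0$. For $N=1$ we have $t=t'$. For $N\ge2$ we have $\beta>2^{-1/2}$, and so
\[
 1-\Phi(t')\le\frac{\log(1/\beta)}N\le1.2\,\frac{1-\beta}N=1.2\,(1-\Phi(t)).
\]
The function $-\log(1-\Phi)$ has slope at least $\sqrt{2/\pi}$ on $[0,\infty)$. Thus $t-t'\le\sqrt{\pi/2}\,\log1.2<1/3$. \qed

\section{Multiple bounded disturbance sets}\label{sec:multiple}

We now address Problem~\ref{pr:multi}. Although the sets of Theorem~\ref{thm:converse} depend on the initial state, one run of the recursion \eqref{eq:rec} can cover many states at little additional loss.

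\begin{corollary}
Under Assumption~\ref{as:main}, let $x^1,\dots,x^M\in\cL_\sigma(\alpha)$. There is a single compact convex set $\cE$ with $\gamma(\cE)\ge\alpha^{1/N}$ such that
\[
 \Co\{x^1,\dots,x^M\}\subseteq\reach_{\sigma/\kappa}(\cE),\qquad\kappa=\sqrt N\Big(1+\frac{\sqrt{2\log(MN^2)}+5/3}{z}\Big).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:converse} to each state with $t=z+\sqrt{2\log(MN^2)}$ and $\theta=5/3$, and intersect the $MN$ sets. By (P5), the intersection has measure at least $1-(1-\alpha)/N\ge\alpha^{1/N}$. Its reach set is convex and contains every $x^j$.
\end{proof}

The dependence on the system, by contrast, cannot be avoided with a moderate number of sets.

\begin{proposition}\label{prop:library}
Fix $N$, $\alpha\in(1/2,1)$, and $M$ compact convex sets in $\R^d$. There is a system satisfying Assumption~\ref{as:main}, with $0\in\cL_1(\alpha)$, that has the following property. If $0\in\reach_{1/\kappa}(\cE)$ for an admissible sequence $\cE$ drawn from these $M$ sets, then
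\[
 \kappa\ge\sqrt N\,\big(r_d(1/2)-\sqrt{2\log 2M}\big)/z .
\]
\end{proposition}

\begin{proof}
Only sets of measure at least $1/2$ can occur in an admissible sequence. Put $b=\sqrt{2\log2M}$. By (P1) and (P5), a standard Gaussian vector is farther than $b$ from one given such set with probability at most $1/(4M)$. Hence some $\xi$ with $|\xi|\ge r_d(1/2)$ lies within distance $b$ of all of them.

Let $n=1$, $A_k=1$, $B_k=0$, and $D_k=\xi^\top/|\xi|$. Let $\cT_k=\R$ for $k<N$ and $\cT_N=(-\infty,z\sqrt N]$. Then $V_0(0)=\alpha$ at amplitude one. Each $\cE_k$ contains a point $w_k$ with $D_kw_k\ge|\xi|-b$, so robust safety requires $N(|\xi|-b)/\kappa\le z\sqrt N$.
\end{proof}

The reach sets in this example are nested half-lines, so taking their convex hull as in \cite{gleason18} gains nothing. By (P1), $r_d(\alpha^{1/N})\le r_d(1/2)+\Phi^{-1}(\alpha^{1/N})$. For fixed $N$ and $\alpha$, Corollary~\ref{cor:ball} thus shows that, as $d\to\infty$, the single ellipsoid has asymptotically the least worst-case loss among all fixed collections of $e^{o(d)}$ sets.

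\section{Long horizons}\label{sec:horizon}

The factor $\sqrt N$ arises because an adversary can push in one direction for the entire horizon. If the controller can remove past errors, a recovery time replaces the horizon. This addresses Problem~\ref{pr:horizon}.

\begin{assumption}\label{as:contract}
The matrices in \eqref{eq:sys} do not depend on $k$, all $\cT_k$ equal one set $\cT=-\cT$, and $\cU=-\cU$. There is an integer $\tau$ with $1\le\tau\le N$ such that, without disturbance, every state in $\cT$ can be steered into $\frac12\cT$ in $\tau$ steps while remaining in $\cT$.
\end{assumption}

\begin{theorem}\label{thm:horizon}
Under Assumptions~\ref{as:main} and~\ref{as:contract}, $\cL_\sigma(\alpha)\subseteq\cA_{\sigma/\kappa}(\alpha)$ with
\[
 \kappa=4\sqrt\tau\,\Big(1+\frac{\sqrt{2\log2\tau}+5/3}{z}\Big).
\]
\end{theorem}

\begin{proof}
Let $x\in\cL_\sigma(\alpha)$ and $J=\lfloor N/\tau\rfloor$. Let $V$ be the maximal probability of remaining in $\cT$ for $\tau$ steps, so that $V(x)\ge\alpha$. The function $V$ is even, and by Lemma~\ref{lem:energy} it is quasiconcave. It is therefore maximal at the origin. Applying \eqref{eq:dp} in blocks of length $\tau$ gives $\alpha\le V(0)^J$. Put $z'=\Phi^{-1}(\alpha^{1/J})\ge z$ and $b=\sqrt{2\log2\tau}$.

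We apply Theorem~\ref{thm:converse} twice with horizon $\tau$. At $x$ we use the level $\alpha$, with $t=z+b$ and $\theta=5/3$. At the origin we use the level $\alpha^{1/J}$, with $t=z'+b$ and $\theta=(b+5/3)z'/z-b\ge5/3$. In both cases the resulting factor is $\kappa/4$. By (P5), the products of the measures of the two sequences of sets are at least $\alpha^{1/2}$ and $\alpha^{1/(2J)}$. The first sequence, followed by $J$ copies of the second and truncated to length $N$, is therefore admissible.

We now give a robust strategy at amplitude $\sigma/\kappa$. On the first block, combine the robust trajectory from $x$, with weight $1/4$, and the contracting noise-free trajectory from $x$, with weight $3/4$. Combine the inputs with the same weights. The result is a trajectory at amplitude $\sigma/\kappa$ that respects the constraints and ends in $(\frac14+\frac38)\cT\subseteq\frac34\cT$. On a later block that starts at $y\in\frac34\cT$, combine in the same way the robust trajectory from the origin and the contracting trajectory from $\frac43y$. This block also respects the constraints and ends in $\frac34\cT$, which completes the induction.
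\end{proof}

\section{Examples}\label{sec:examples}

Unless stated otherwise, the examples have $x_0=0$, $\sigma=1$, $B_k=0$, $D_k=I$, and $\cT_k=\R^n$ for $k<N$.

\subsection{Random walks and the lower bounds in Theorem~\ref{thm:main}}\label{sub:walks}

Let $n=d=1$, $A_k=1$, and $\cT_N=(-\infty,z\sqrt N]$, so that $V_0(0)=\alpha$. For an admissible sequence put $b_k=\max\cE_k$. Then $\prod_k\Phi(b_k)\ge\alpha$, and concavity of $\log\Phi$ gives
\begin{equation}\label{eq:mean}
 \sum_kb_k\ge N\,\Phi^{-1}(\alpha^{1/N}).
\end{equation}
Robust safety at amplitude $1/\kappa$ requires $\sum_kb_k\le\kappa z\sqrt N$. This proves the lower bound in \eqref{eq:main1}.

Next let $n=d=N$, let each $A_k$ be the same cyclic permutation of the $N$ coordinates, and let $\cT_N$ bound the first coordinate above by $z\sqrt N$. That coordinate of $x_N$ equals $\sum_k\langle a_k,w_k\rangle$ for an orthonormal basis $a_0,\dots,a_{N-1}$. Again $V_0(0)=\alpha$. For a single admissible set $\cE$, put $b_k=\max_{w\in\cE}\langle a_k,w\rangle$. Then $\prod_k\Phi(b_k)\ge\gamma(\cE)\ge\alpha^{1/N}$. The same argument proves the lower bound in \eqref{eq:main2} and completes the proof of Theorem~\ref{thm:main}.

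\subsection{Integrator with limited authority}

Let $n=m=d=1$, $A_k=B_k=1$, and $N=\tau$. Let $\cT_k=[-1,1]$ for all $k$ and $\cU=[-1/(2\tau),1/(2\tau)]$, so that Assumption~\ref{as:contract} holds. At $\sigma^2=(1-\alpha)/\tau$, Kolmogorov's inequality with zero input gives $0\in\cL_\sigma(\alpha)$. Robust safety at amplitude $\sigma/\kappa$ requires $\sigma\sum_kb_k/\kappa\le3/2$, where $b_k=\max\cE_k$. By \eqref{eq:mean},
\[
 \kappa\ge\tfrac23\sqrt{(1-\alpha)\tau}\;\Phi^{-1}(\alpha^{1/\tau}).
\]
The order $\sqrt{\tau\log\tau}$ in Theorem~\ref{thm:horizon} is therefore optimal at fixed $\alpha$.

\subsection{Laplace disturbances}

The Gaussian assumption cannot be relaxed to log-concavity. Let $n=d$ and $A_k=I$, and let the coordinates of the $w_k$ be independent with density $e^{-|y|}/2$. Admissibility now refers to this law. Fix $\varepsilon\in(0,1)$, and let $\cT_N$ bound every coordinate above by $(1+\varepsilon)\log d$. For $1/(1+\varepsilon)<\lambda<1$, Chernoff's bound shows that the failure probability is at most $(1-\lambda^2)^{-N}d^{1-\lambda(1+\varepsilon)}$. Hence $0\in\cL_1(\alpha)$ for large $d$.

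Suppose that $J$ coordinates are bounded above by $(1-\varepsilon)\log d$ on a set of probability at least $\alpha$. Then $\alpha\le(1-d^{\varepsilon-1}/2)^J$, so $J\le2d^{1-\varepsilon}\log(1/\alpha)$. For large $d$, every admissible sequence therefore has a common coordinate whose maximum exceeds $(1-\varepsilon)\log d$ on each $\cE_k$. Robust safety forces $\kappa\ge N(1-\varepsilon)/(1+\varepsilon)$. The worst-case loss for Laplace disturbances is thus at least $N$.

\subsection{A nonconvex target set}

Convexity cannot be dropped either. Consider the scalar Gaussian random walk with $N=2$. Let $\cT_2$ be a closed nowhere dense set with $\Prob(w_0+w_1\in\cT_2)\ge\alpha$. Then $0\in\cL_1(\alpha)$. The sum of two sets of positive measure contains an interval, so no such pair of disturbance sets gives a nonempty reach set at any positive amplitude.

\section{Conclusion}\label{sec:conclusion}

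For linear Gaussian systems with convex constraints and $\alpha>1/2$, every stochastically safe state has a Lagrangian certificate at a reduced disturbance amplitude. We determined the worst-case reduction up to an additive constant in a Gaussian quantile. It is bounded independently of the dimension. The growth with dimension that occurs for standard disturbance sets comes from fixing those sets in advance. The growth with the horizon is inherent in the method, and it stops at the contraction time for the symmetric time-invariant problems of Section~\ref{sec:horizon}.

Two questions remain open. We do not know whether the lower bound in \eqref{eq:main1} is the exact value of $\kappa_N(\alpha)$ for every $N$ and $\alpha$. Also, our construction uses the optimal stochastic controller and a quantization of exponential size. An efficient method for finding disturbance sets of comparable quality would make the guarantee available in computation.

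\end{document}
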